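\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{The Sharp Bias of HOGWILD!-Gibbs on Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daskalakis, Dikkala and Jayanti showed that asynchronous Gibbs sampling estimates a degree-$d$ polynomial of a zero-field Ising model on $n$ variables, under Dobrushin's condition, with bias $\tilde O(n^{(d-1)/2})$. We determine the true worst-case order. If the delays have mean at most $\tau$, where $1\le\tau\le n$, the bias after $O(n\log n)$ steps from a uniformly random start is $\Theta(\tau n^{\fl{d/2}-1})$. In particular, the bias of a quadratic or cubic polynomial does not grow with $n$. We also treat external fields, larger alphabets and higher-order interactions. There, for $\tau\le\sqrt n$, the sharp order for centered polynomials is $\tau^2n^{d/2-1}$ when $d$ is even and $\tau n^{(d-1)/2}$ when $d$ is odd. The upper bounds follow from one estimate: given the schedule of reads and writes, every cumulant tensor of fixed order has $\ell_1$ norm $O(n)$, and on average asynchronicity changes it by only $O(\tau)$.
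\end{abstract}

\section{Introduction}

A Gibbs sampler redraws one variable at a time from its conditional distribution. The simplest way to run it on many processors is to let all of them read and write a shared state without locks. This method, HOGWILD!-Gibbs, goes back to Smola and Narayanamurthy~\cite{SN10}, and is named after its counterpart for stochastic gradient descent~\cite{NRRW11}. Some of its updates use values that have already been overwritten, so its samples are biased. The question is by how much.

Johnson et al.~\cite{JSW13} studied this question for Gaussian models. For discrete models under Dobrushin's condition, De Sa et al.~\cite{DOR16} showed that an event on $\omega$ of the $n$ variables is estimated with error $O(\omega\tau/n)$, where $\tau$ bounds the mean delay of a read. For a degree-$d$ polynomial with bounded coefficients, summing over monomials gives bias $O(\tau n^{d-1})$.

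Daskalakis, Dikkala and Jayanti~\cite{DDJ18} did much better for the Ising model with no external field. They combined a coupling of the sequential and asynchronous samplers with concentration of measure~\cite{DDK17,GLP18,GSS19}, and their main theorem bounds the bias by $O((n\log n)^{(d-1)/2})$ for constant $\tau$. To our knowledge this is the best bound in the literature, and no matching lower bound was known.

\paragraph{Our Results.} We find the correct order of the bias in both $n$ and $\tau$. In this summary the degree and the Dobrushin parameter are fixed, and all coefficients are at most $1$ in absolute value.
\begin{itemize}
\item For the zero-field Ising model with a uniformly random start, the bias of a polynomial of degree $d\ge2$ is $O(\tau n^{\fl{d/2}-1})$. See Theorem~\ref{thm:main}, which also covers other starts. This removes the logarithms from the bound of~\cite{DDJ18} and gains a further factor of $\sqrt n$ for even $d$, and of $n$ for odd $d$. The bias stays below the fluctuation scale $n^{d/2}$ for all $\tau=o(n)$. The variance, for which~\cite{DDJ18} give an upper bound of order $n^d$, is correct up to an additive $O(\tau n^{d-1})$. See Theorem~\ref{thm:var}.

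\item For general factor graphs of bounded arity and bounded local energy under Dobrushin's condition, from any start, a centered polynomial has bias $O(\tau^2n^{d/2-1})$ for even $d$ and $O(\tau n^{(d-1)/2})$ for odd $d$, when $\tau\le\sqrt n$. The vertex degrees and the alphabet size are unrestricted. See Theorem~\ref{thm:general}.

\item Both bias bounds are attained up to constants, for every degree. See Theorems~\ref{thm:low1} and~\ref{thm:low2}. Like~\cite{DDJ18}, we assume that delays do not depend on the values of the variables. This is necessary: without it, delays of a single step can give a quadratic polynomial bias $\Omega(\sqrt n)$. See Theorem~\ref{thm:low3}.

\item The main tool is a comparison of the cumulants of the two samplers that holds for every fixed schedule of reads and writes. See Theorem~\ref{thm:cum}. It explains the exponent. Without a field, a moment of order $d$ is a sum of products of at most $\fl{d/2}$ cumulant tensors. Each has norm $O(n)$, and each moves by $O(\tau)$.
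\end{itemize}

Several of our techniques have precedents. Summability of equilibrium correlations under Dobrushin's condition is due to Gross~\cite{Gro79} and K\"unsch~\cite{Kun82}; for higher orders see Prakash~\cite{Pra83} and Coppini and Ruszel~\cite{CR26}. Miao and Zhao~\cite{MZ26} use a recursion for mixed differences along Glauber dynamics that resembles the linear part of ours. Computing cumulants by backward conditioning comes from Brillinger~\cite{Bri69}; see also~\cite{FGR22}. Replacing one update at a time is Lindeberg's method. Perturbations of Gibbs samplers without delays are studied by Stein's method in~\cite{BN19,RR19} and in Hellinger distance in~\cite{LSZ26}. Our contribution is to bound the effect of a single stale read on a whole cumulant tensor, uniformly in $n$ and in the schedule.

\section{The Model and Preliminaries}

Let $\pi$ be a strictly positive distribution on $S^V$, where $S$ is finite and $V=[n]$, $n\ge2$, is the set of \emph{sites}. We write $\pi_i(\cdot|x)$ for the conditional distribution at site $i$ given the other coordinates of $x$, and $X$ for a sample from $\pi$. An Ising model has $S=\{\pm1\}$ and $\pi(x)\propto\exp(\sum_i\theta_ix_i+\sum_{i<j}\theta_{ij}x_ix_j)$. It is \emph{zero-field} if all $\theta_i=0$.

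For a vector or tensor, $\|\cdot\|$ is the sum of the absolute values of its entries, so $\|F\otimes G\|=\|F\|\|G\|$. Hamming distance is $d_H$. Unless stated otherwise, positive constants $C,c$ depend only on the parameters $d,\alpha,L$ below.

For a function $F$ on a finite product space and a set $U$ of coordinates, put
\[
\Delta_UF(x,y)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}F(y_{U'},x_{-U'}),\qquad \delta_UF=\max_{x,y}\|\Delta_UF(x,y)\|.
\]
Thus $\delta_\emptyset F=\max\|F\|$, and $\delta_UF=0$ if $F$ does not depend on some coordinate in $U$. Iterating the one-variable product rule gives
\begin{equation}\label{eq:leib}
\Delta_U(F\otimes G)(x,y)=\sum_{U'\subseteq U}\Delta_{U'}F(x,y)\otimes\Delta_{U\setminus U'}G\big((y_{U'},x_{-U'}),y\big).
\end{equation}

\begin{definition}[Influences and Dobrushin's Condition]
The influence of a set $U$ on site $i$ is $I(U,i)=\frac12\delta_U\pi_i$, so $I(j,i):=I(\{j\},i)$ is the usual total variation influence. The model satisfies Dobrushin's condition with parameter $\alpha<1$ if $\sum_jI(j,i)\le\alpha$ for all $i$ and $\sum_iI(j,i)\le\alpha$ for all $j$.
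\end{definition}

The definition in~\cite{DDJ18} lists only the first sum, but the proof of their Lemma~2, on which their bias bounds rest, uses the second. We assume both. For an Ising model, both follow from $\max_i\sum_j\tanh|\theta_{ij}|\le\alpha$.

\begin{definition}[Smoothness]
Let $L\ge1$. The model is $(d,L)$-smooth if the matrix $H_{ij}=\sum_{U\ni j,\,|U|\le d}I(U,i)$ has all row and column sums at most $L$.
\end{definition}

For the zero-field Ising model, smoothness is not an additional assumption.

\begin{lemma}\label{lem:smooth}
Let $\pi(x)\propto\prod_i\nu_i(x_i)\exp(\sum_e\phi_e(x_e))$, where the $\nu_i$ are positive probability vectors, every factor has $|e|\le r$, and $\sum_{e\ni i}\|\phi_e\|_\infty\le\rho$ for all $i$. Then $\pi$ is $(d,L)$-smooth with $L=L(d,r,\rho)$. A zero-field Ising model with Dobrushin parameter $\alpha<1$ is $(d,L)$-smooth with $L=L(d,\alpha)$.
\end{lemma}
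\begin{proof}
Constants in this proof depend on $d,r,\rho$. Fix $j\ne i$ and let $\rho_{ij}=\sum_{e\ni i,j}\|\phi_e\|_\infty$. Put $|F|_*=\sum_{|U|\le d}\delta_UF$ and $|F|_j=\sum_{U\ni j,|U|\le d}\delta_UF$. By~\eqref{eq:leib},
\[
|FG|_*\le|F|_*|G|_*,\qquad |FG|_j\le|F|_j|G|_*+|F|_*|G|_j .
\]
Call $F$ \emph{tame} if $|F|_*\le C$ and $|F|_j\le C\rho_{ij}$. For $y\in S$, let $u_y$ be $\sum_{e\ni i}\phi_e$ with $x_i$ set to $y$. Then $|u_y|_*\le3^r\rho$ and $|u_y|_j\le3^r\rho_{ij}$. By the exponential series $e^{u_y}$ is tame, and hence so is $Z=\sum_y\nu_i(y)e^{u_y}$. Since $Z\ge e^{-\rho}$, applying~\eqref{eq:leib} to $Z\cdot Z^{-1}=1$ gives
\[
\delta_UZ^{-1}\le e^\rho\sum_{\emptyset\ne U'\subseteq U}\delta_{U'}Z\;\delta_{U\setminus U'}Z^{-1}\qquad(U\ne\emptyset).
\]
Sum this over all $U$ of a given size, and over those that contain $j$. Induction on the size shows that $Z^{-1}$ is tame. As $\pi_i(y|\cdot)=\nu_i(y)e^{u_y}Z^{-1}$, we get $H_{ij}\le C\rho_{ij}$. Finally $H_{ii}=0$, and $(\rho_{ij})$ has row and column sums at most $r\rho$.

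For the Ising model take $x_j=\operatorname{sign}\theta_{ij}$. The total variation distance between $\pi_i(\cdot|x)$ and $\pi_i(\cdot|-x)$ is $\tanh\sum_j|\theta_{ij}|$, and it is at most $\sum_jI(j,i)\le\alpha$. So we may take $r=2$ and $\rho=\operatorname{artanh}\alpha$.
\end{proof}

\begin{definition}[Centered Polynomials]
Let $\Phi(x)=(\mathbf 1\{x_i=y\})_{i\in V,y\in S}$ and $\mu=\E\Phi(X)$. A centered polynomial of degree $d$ is a function
\[
f_a(x)=\sum_{k=0}^d\big\langle a_k,(\Phi(x)-\mu)^{\otimes k}\big\rangle .
\]
We write $\|a\|_\infty$ for the largest absolute value of an entry of the tensors $a_k$.
\end{definition}

For an Ising model this includes $\sum_{|U|\le d}a_U\prod_{i\in U}(x_i-\E X_i)$, with $\|a\|_\infty=\max|a_U|$. With zero field it therefore includes every polynomial of degree $d$.

\subsection{The Delay Model}\label{sec:model}

Writes are numbered $s=1,2,\dots$, and $Y_s$ is the state after write $s$. We set $Y_s=Y_0$ for $s<0$. Write $s$ has a site $i_s$ and integer delays $\tau_{j,s}\ge0$. It reads the value $Y_{j,s-1-\tau_{j,s}}$ at each site $j$, and redraws site $i_s$ from $\pi_{i_s}$ given these values. Site $j$ is \emph{stale} at step $s$ if $j=i_{s-k}$ for some $1\le k\le\min(\tau_{j,s},s-1)$. The sites and delays form the \emph{schedule}, and $\G_s$ denotes the schedule through step $s$.

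Following~\cite{DDJ18}, the delays do not depend on the configuration. Formally, the schedule is independent of $Y_0$ and of the randomness used to draw new values. The sites $i_s$ are independent and uniform. The delay vectors $(\tau_{j,s})_{j\in V}$ are independent of the sites and of each other. Their laws are arbitrary and may vary with $s$, subject only to
\[
\E\,\tau_{j,s}\le\tau\quad\text{for all }j,s,\qquad\text{where }\tau\ge1 .
\]
Remark~\ref{rem:dep} treats delays that are dependent over time. The sequential sampler $X_s$ starts from $X_0=Y_0$ and uses the same sites, with all delays zero.

\subsection{Standard Facts About Mixing and Cumulants}

Let $X'_s$ be a sequential run with the same sites and with $X'_0\sim\pi$. Every update preserves $\pi$, so $X'_t\sim\pi$ even conditionally on the schedule. If each pair of draws is coupled maximally, the expected Hamming distance contracts by $1-(1-\alpha)/n$ per step. Hence
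\begin{equation}\label{eq:mix}
\E\,d_H(X_t,X'_t)\le n^{-d}\qquad\text{for }t\ge t_d:=\frac{(d+1)n}{1-\alpha}\log n .
\end{equation}

A joint moment $\E[\xi_1\cdots\xi_k]$ is the sum, over partitions $\mathcal P$ of $[k]$, of the products of joint cumulants $\prod_{\beta\in\mathcal P}\kappa(\xi_l:l\in\beta)$. Conversely, a joint cumulant is a fixed linear combination of the corresponding products of moments. Cumulants of order at least two do not change when constants are added to their arguments. The law of total cumulance~\cite{Bri69} states that, for a random variable $Z$,
\begin{equation}\label{eq:total}
\kappa(\xi_1,\dots,\xi_k)=\sum_{\mathcal P}\kappa\big(\kappa(\xi_l:l\in\beta\mid Z):\beta\in\mathcal P\big).
\end{equation}

\section{Bounding the Difference Between the Cumulants of HOGWILD! and Sequential Gibbs Samplers}

In this section $\pi$ is $(d,L)$-smooth with Dobrushin parameter $\alpha<1$. We first bound the difference of cumulants, for a fixed schedule, by a weighted count of stale reads. We then show that this count is $O(\tau)$ for a random schedule.

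Put $\eta=(1-\alpha)/(2L)$ and $A_{ij}=I(j,i)+\eta H_{ij}$. The matrix $A$ has zero diagonal, and its row and column sums are at most $\alpha_1=(1+\alpha)/2$. Fix $\zeta=\zeta(\alpha)$, the reciprocal of a positive integer, such that
\[
\gamma:=\sqrt{(1+6\zeta)\alpha_1}<1 .
\]
Let $g_{s,s}\in\mathbb R^V$ be the indicator of $i_s$. For $u>s$, obtain $g_{s,u}$ from $g_{s,u-1}$ by replacing coordinate $i_u$ with $\gamma^{-1}\sum_jA_{i_uj}\,g_{s,u-1}(j)$. Define
\[
\eps_s=\sum_{j\text{ stale at }s}A_{i_sj},\qquad W_{s,t}=\|g_{s,t}\|,\qquad \Lambda_t=\sum_{s=1}^t\eps_sW_{s,t}.
\]
Here $\eps_s$ measures how much write $s$ relies on stale values, and $W_{s,t}$ measures how much that write still matters at time $t$.

\begin{theorem}[Cumulants for a Fixed Schedule]\label{thm:cum}
Fix any schedule and any product law for $X_0=Y_0$. Let $\kappa_k^Y$ and $\kappa_k^X$ be the $k$th cumulant tensors of $\Phi(Y_t)$ and $\Phi(X_t)$. For $t\ge1$ and $1\le k\le d$,
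\[
\|\kappa_k^Y-\kappa_k^X\|\le C\Lambda_t,\qquad \|\kappa_k^Y\|+\|\kappa_k^X\|\le Cn .
\]
Moreover $W_{s,t}\le1/(1-\gamma)$ for all $s\le t$.
\end{theorem}

Once the schedule is fixed, a run is a Bayesian network with one node per write. We begin with a lemma about such networks.

Let $Z_0,\dots,Z_N$ take finitely many values. For $v\ge1$, $Z_v$ is drawn from a kernel $q_v(\cdot|z_0,\dots,z_{v-1})$. Put $J(U,v)=\frac12\delta_Uq_v$ for $U\subseteq\{0,\dots,v-1\}$. The output is a vector $\Psi=\sum_{w\in O}\psi_w(Z_w)$, where $O$ is a set of nodes and $\|\psi_w(z)\|\le1$. Let $K_v^k(z_0,\dots,z_v)$ be the $k$th cumulant tensor of $\Psi$ when nodes $0,\dots,v$ are set to the given values and the others are drawn from their kernels.

\begin{lemma}\label{lem:net}
Let $\gamma<1\le B$. Suppose that nonnegative numbers $b(v,w)$, for $w<v$, and $W(w)$ satisfy
\begin{gather}
J(\{w\},v)\le b(v,w),\qquad\sum_{U\ni w,\,|U|\le d}J(U,v)\le B\,b(v,w),\qquad\sum_{w<v}b(v,w)\le\gamma,\label{eq:N1}\\
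\mathbf 1\{w\in O\}\le W(w)\le B,\qquad\sum_{v>w}b(v,w)W(v)\le\gamma W(w).\label{eq:N2}
\end{gather}
Then, for $1\le k\le d$ and with $C=C(d,\gamma,B)$, we have $\delta_{\{0\}}K_0^k\le CW(0)$ and $\delta_\emptyset K_0^k\le C\sum_wW(w)$.
\end{lemma}
\begin{proof}
For a nonempty set $T$ of nodes let $N_k(T)=\delta_TK^k_{\max T}$. We will show that, for every node $w$,
\begin{equation}\label{eq:claim}
\sum_{T\ni w,\ |T|=m}N_k(T)\le CW(w)\qquad\text{whenever }k,m\ge1\text{ and }k+m\le d+1 .
\end{equation}
The case $m=1$, $w=0$ is the first assertion.

\emph{Removing one node.} Apply~\eqref{eq:total} with $Z=Z_v$, and separate the partition with a single block:
\[
K_{v-1}^k=\sum_yq_v(y)K_v^k(\cdot,y)+Q_v^k .
\]
The outer cumulants in $Q_v^k$ have order at least two. In them we may replace $K_v^l(\cdot,y)$ by $G_y^l=K_v^l(\cdot,y)-K_v^l(\cdot,y_*)$, for a fixed value $y_*$. Now expand these cumulants in moments. Up to permutations of tensor axes, $Q_v^k$ becomes a linear combination, depending only on $k$, of expressions
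\begin{equation}\label{eq:Q}
\sum_{y_1,\dots,y_p}q_v(y_1)\cdots q_v(y_p)\;G^{k_1}_{y_{\sigma(1)}}\otimes\dots\otimes G^{k_r}_{y_{\sigma(r)}},
\end{equation}
where $r\ge2$, $p\le r$, $\sigma:[r]\to[p]$, and the $k_l\ge1$ sum to $k$.

Let $T\subseteq\{0,\dots,v-1\}$, possibly empty. Let $E_k(T,v)$ be the sum of all products
\begin{equation}\label{eq:lower}
\prod_{h=1}^pJ(U_h,v)\prod_{l=1}^rN_{k_l}(T_l\cup\{v\})
\end{equation}
with the following properties: $1\le p\le r$; the $k_l\ge1$ sum to $k$; $T$ is the disjoint union of the possibly empty sets $U_h$ and $T_l$; and either $r\ge2$, or $r=1$ and $|U_1|\ge2$. We claim that
\begin{equation}\label{eq:step}
\delta_TK_{v-1}^k\le\delta_TK_v^k+\sum_{u\in T}b(v,u)N_k\big((T\setminus\{u\})\cup\{v\}\big)+CE_k(T,v).
\end{equation}
Indeed, $\delta_{T'}G_y^l\le N_l(T'\cup\{v\})$ and $\sum_y|\Delta_Uq_v(y)|\le2J(U,v)$. So applying~\eqref{eq:leib} to~\eqref{eq:Q} gives the products with $r\ge2$. Next apply~\eqref{eq:leib} to $\sum_yq_v(y)K_v^k(\cdot,y)$, and let $U$ be the part of $T$ that acts on $q_v$. The term $U=\emptyset$ has norm at most $\delta_TK_v^k$. If $U\neq\emptyset$, the signed measure $\Delta_Uq_v$ has total mass zero and positive part at most $J(U,v)$. The term then has norm at most $J(U,v)N_k((T\setminus U)\cup\{v\})$. The terms with $|U|=1$ give the middle sum in~\eqref{eq:step}, and those with $|U|\ge2$ belong to $E_k$.

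Summing~\eqref{eq:step} over $v$ gives, for nonempty $T$,
\begin{equation}\label{eq:rec}
N_k(T)\le\delta_TK_N^k+\sum_{v>\max T}\ \sum_{u\in T}b(v,u)N_k\big((T\setminus\{u\})\cup\{v\}\big)+C\sum_{v>\max T}E_k(T,v).
\end{equation}
We prove~\eqref{eq:claim} by lexicographic induction on $(k,m)$. Sum~\eqref{eq:rec} over all $T\ni w$ of size $m$, and consider its three terms.

\emph{The first term.} We have $K_N^1=\Psi$, and $K_N^k=0$ for $k\ge2$. Since $\Psi$ is a sum of functions of single nodes, the total is at most $2\cdot\mathbf 1\{w\in O\}\le2W(w)$.

\emph{The last term.} It vanishes when $(k,m)=(1,1)$. In general, every factor $N_{k_l}(T_l\cup\{v\})$ in~\eqref{eq:lower} is covered by the induction hypothesis. If $r\ge2$, then $k_l\le k-1$ and $|T_l|+1\le m+1$. If $r=1$, then $k_1=k$ and $|T_1|+1\le m-1$.

Fix $p$, $r$, the $k_l$, the sizes of the parts, and the part that contains $w$. There are boundedly many choices. For fixed $v$, drop the disjointness constraint and sum freely over each part that does not contain $w$. A factor $J$ sums to at most $\frac12+B$, by~\eqref{eq:N1}. A factor $N$ sums to at most $CW(v)\le CB$, by induction.

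If $w$ lies in some $U_h$, at least one factor $N$ has been summed freely. The total is then at most $C\sum_vb(v,w)W(v)\le CW(w)$. If $w$ lies in some $T_l$, we are left with $C$ times the sum of $N_{k_l}(T_l\cup\{v\})$ over pairs $(T_l,v)$. The set $T_l\cup\{v\}$ contains $w$, and it determines the pair because $v$ is its maximum. By induction the total is again at most $CW(w)$.

\emph{The middle term.} Write the left side of~\eqref{eq:claim} as $R^+(w)+R^-(w)$, where $R^+(w)$ collects the sets with $\max T=w$. Put $T'=(T\setminus\{u\})\cup\{v\}$. Then $v=\max T'$, so $(T',u)$ determines $(T,u,v)$. The terms with $u=w$ contribute at most $\sum_{v>w}b(v,w)R^+(v)$. In the other terms, $T'$ contains $w$ and has a larger maximum. Summing over $u$ first and using~\eqref{eq:N1}, they contribute at most $\gamma R^-(w)$.

Altogether, for some constant $C'$,
\[
R^+(w)+(1-\gamma)R^-(w)\le C'W(w)+\sum_{v>w}b(v,w)R^+(v).
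\]
By~\eqref{eq:N2} and downward induction on $w$, the left side is at most $C'W(w)/(1-\gamma)$. This proves~\eqref{eq:claim}.

Finally, \eqref{eq:claim} gives $E_k(\emptyset,v)\le CW(v)$. Summing~\eqref{eq:step} with $T=\emptyset$ yields $\delta_\emptyset K_0^k\le|O|+C\sum_vW(v)$, which is the second assertion.
\end{proof}

To prove the theorem we pass from the sequential run to the asynchronous run one write at a time. Each write is changed in increments of size $\zeta$, which keeps its total influence below $1$.

\begin{proof}[Proof of Theorem~\ref{thm:cum}]
Fix $s\in[t]$ and $\lambda\in\{0,\zeta,\dots,1-\zeta\}$. Build a network whose nodes are, in order, a switch $z_0\in\{0,1\}$, the $n$ independent initial values, and the $t$ writes. We refer to a write by its time. Every node other than the switch lies at a site. Let $O$ consist of the last node at each site, and let $\Psi$ be $\Phi$ of the final state.

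For a write $v$, let $q_v^{\rm new}$ be $\pi_{i_v}$ evaluated at the latest earlier node of each other site. Let $q_v^{\rm old}$ be $\pi_{i_v}$ evaluated at the nodes prescribed by the delays. Writes before $s$ use $q_v^{\rm old}$, writes after $s$ use $q_v^{\rm new}$, and write $s$ uses
\[
q_s=(1-\lambda-\zeta z_0)\,q_s^{\rm new}+(\lambda+\zeta z_0)\,q_s^{\rm old}.
\]
Set $b(v,w)=J(\{w\},v)+\eta\sum_{U\ni w,|U|\le d}J(U,v)$. The first two conditions of~\eqref{eq:N1} hold if $B\ge1/\eta$. For a write $v\ne s$, $b(v,w)$ equals $A_{i_vj}$ if $w$ is the node that $v$ uses at site $j$, and it is zero if $v$ does not use $w$.

Now consider write $s$, and put $i=i_s$. For a nonempty $U$ not containing the switch,
\[
2J(U,s)\le(1-\lambda)\delta_Uq_s^{\rm new}+(\lambda+\zeta)\delta_Uq_s^{\rm old},\qquad 2J(U\cup\{0\},s)\le\zeta\big(\delta_Uq_s^{\rm new}+\delta_Uq_s^{\rm old}\big).
\]
So the sum of $b(s,w)$ over nodes $w$ at site $j$ is at most $(1+\zeta)A_{ij}+2\zeta\eta H_{ij}$. For every write $v$ we therefore have
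\begin{equation}\label{eq:site}
\sum_{w\text{ at site }j}b(v,w)\le(1+3\zeta)A_{i_vj}.
\end{equation}

To bound $b(s,0)$, change the stale arguments one at a time. This expresses $q_s^{\rm old}-q_s^{\rm new}$ as a sum, over stale sites $j\ne i$, of terms $F_j$. Each $F_j$ is a difference of two copies of $\pi_i$ that use the same nodes except at site $j$, where they use two different nodes $w,w'$. Consider a set $U$ of nodes used by these copies. If $U$ contains both $w$ and $w'$, then $\delta_UF_j=0$. Otherwise $\frac12\delta_UF_j\le I(\bar U\cup\{j\},i)$, where $\bar U$ is the set of sites of $U$. Each set $\bar U\cup\{j\}$ arises from at most three such $U$. Hence $\sum_{|U|\le d-1}\frac12\delta_UF_j\le3H_{ij}$, and
\[
b(s,0)\le\zeta\sum_{j\text{ stale at }s}\big(I(j,i)+3\eta H_{ij}\big)\le3\zeta\eps_s .
\]
Since $\eps_s\le\alpha_1$, every row sum of $b$ is at most $(1+6\zeta)\alpha_1\le\gamma$. This verifies~\eqref{eq:N1}.

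Define $W$ by the downward recursion
\[
W(w)=\mathbf 1\{w\in O\}+\gamma^{-1}\sum_{v>w}b(v,w)W(v).
\]
Let $\bar W_j$ be the sum of $W$ over the nodes at site $j$. By~\eqref{eq:site},
\[
\bar W_j\le1+\gamma^{-1}(1+3\zeta)\sum_hA_{hj}\bar W_h\le1+\gamma\max_h\bar W_h ,
\]
so $\bar W_j\le1/(1-\gamma)$. Also $W(s)=W_{s,t}$. Indeed, both are the sum of $\prod_l\gamma^{-1}b(v_l,v_{l-1})$ over chains of writes $s=v_0<v_1<\dots<v_m$ ending in $O$. This proves $W_{s,t}\le1/(1-\gamma)$. For the switch, $W(0)\le3\zeta\gamma^{-1}\eps_sW_{s,t}$. Thus~\eqref{eq:N2} holds with $B=B(\alpha,L)$, and $\sum_wW(w)\le Cn$.

By Lemma~\ref{lem:net}, the $k$th cumulant tensor of the output has norm at most $Cn$, and flipping the switch changes it by at most $C\eps_sW_{s,t}$. As $(s,\lambda)$ increases lexicographically, the run with $z_0=1$ in one network is the run with $z_0=0$ in the next. The first run is sequential and the last is asynchronous. Adding the $t/\zeta$ differences completes the proof.
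\end{proof}

Next we average over the schedule. First moments of the delays suffice to control all moments of $\Lambda_t$.

\begin{lemma}\label{lem:Lambda}
In the model of Section~\ref{sec:model}, $\|\Lambda_t\|_{L^p}\le C(p,\alpha)\,\tau$ for all $t$ and all integers $p\ge1$.
\end{lemma}
\begin{proof}
We use a case of Burkholder's inequality~\cite{Bur73}. Let $\xi_1,\dots,\xi_m\in[0,1]$ be adapted to a filtration, and let $P$ be the sum of their conditional means given the past. Then
\begin{equation}\label{eq:burk}
\Big\|\sum_l\xi_l\Big\|_{L^p}\le1+p2^{p-1}\|P\|_{L^p}.
\end{equation}
To see this, put $\Sigma_l=1+\xi_1+\dots+\xi_l$. Then $\Sigma_l^p-\Sigma_{l-1}^p\le p2^{p-1}\Sigma_{l-1}^{p-1}\xi_l$, so $\E\Sigma_m^p\le1+p2^{p-1}\E[\Sigma_m^{p-1}P]$. Apply H\"older's inequality and divide by $\|\Sigma_m\|_{L^p}^{p-1}\ge1$.

Fix $s$ and let $h_j(k)=\Pr[\tau_{j,s}\ge k]$. The site $i_s$ is uniform and the column sums of $A$ are at most $1$, so
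\[
n\,\E[\eps_s\mid\G_{s-1}]\le\sum_{k=1}^{s-1}h_{i_{s-k}}(k).
\]
The summands are independent and lie in $[0,1]$. Their total mean is at most $\frac1n\sum_j\E\tau_{j,s}\le\tau$. By~\eqref{eq:burk}, $\|\E[\eps_s|\G_{s-1}]\|_{L^p}\le C\tau/n$. A second application of~\eqref{eq:burk} gives $\|\sum_{s\in\mathcal B}\eps_s\|_{L^p}\le C\tau$ for every interval $\mathcal B$ of at most $n$ steps.

The column sums of $\gamma^{-1}A$ are at most $\gamma$. Hence $\E[W_{s,u+1}|\G_u]\le(1-\frac{1-\gamma}n)W_{s,u}$ for $u\ge s$. Together with $W_{s,u}\le1/(1-\gamma)$, this gives
\[
\E[W_{s,t}^p\mid\G_u]\le(1-\gamma)^{-p}e^{-(1-\gamma)(t-u)/n}\qquad(s\le u\le t).
\]
Let $\mathcal B_l=\{s\ge1:t-(l+1)n<s\le t-ln\}$. Minkowski's inequality, conditionally on $\G_{t-ln}$, shows that
\[
\Big\|\sum_{s\in\mathcal B_l}\eps_sW_{s,t}\Big\|_{L^p}\le Ce^{-(1-\gamma)l/p}\Big\|\sum_{s\in\mathcal B_l}\eps_s\Big\|_{L^p}\le C\tau e^{-(1-\gamma)l/p}.
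\]
Sum over $l\ge0$.
\end{proof}

\section{Estimating Polynomials Using HOGWILD! Gibbs Sampling}

We can now state the main result.

\begin{theorem}[Bias of Degree-$d$ Polynomials of the Ising Model]\label{thm:main}
Let $\pi$ be a zero-field Ising model with Dobrushin parameter $\alpha<1$. Let $f_a$ be a polynomial of degree $d\ge2$, and let $t\ge\frac{(d+1)n}{1-\alpha}\log n$.
\begin{enumerate}
\item[(a)] If $Y_0$ is uniformly distributed, then
\[
|\E f_a(Y_t)-\E f_a(X)|\le C(d,\alpha)\,\|a\|_\infty\,\tau\,n^{\fl{d/2}-1}.
\]
\item[(b)] For an arbitrary start and any $D\ge n$, the same bound holds with the additional term
\[
C(d,\alpha)\|a\|_\infty n^d\Big(e^{-c(\alpha)t/D}+\sup_{j,s}\Pr[\tau_{j,s}\ge D]\Big).
\]
\end{enumerate}
\end{theorem}

Taking $D=\sqrt t$ and using Markov's inequality, the bound in (a) holds from every start in the limit $t\to\infty$. If all delays are less than $n$, it holds from every start after $O(n\log n)$ steps.

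The proof uses two helper lemmas. The first converts cumulants into moments. Put
\[
\Theta_t=\big\|\E[\Phi(Y_t)\mid\G_t]-\mu\big\|\le2n .
\]

\begin{lemma}\label{lem:mom}
Let $\pi$ be $(d,L)$-smooth with Dobrushin parameter $\alpha<1$, let $Y_0$ have a product law, and let $t\ge t_d$. For every centered polynomial $f_a$ of degree $d$,
\[
|\E f_a(Y_t)-\E f_a(X)|\le C\|a\|_\infty\Big(1+n^{\fl{d/2}-1}\,\E\Lambda_t+\sum_{r=1}^dn^{\fl{(d-r)/2}}\,\E\Theta_t^r\Big).
\]
Moreover $\E\Theta_t^r\le C\tau^r$ for $1\le r\le d$.
\end{lemma}
\begin{proof}
Let $\Gamma=\|\E[\Phi(X_t)|\G_t]-\mu\|$. Then $\Gamma\le2\E[d_H(X_t,X_t')|\G_t]$, so $\Gamma\le2n$, and $\E\Gamma\le2n^{-d}$ by~\eqref{eq:mix}. Thus $\E\Gamma^r\le2^r$ for $r\le d$. Theorem~\ref{thm:cum} with $k=1$ gives $\Theta_t\le C\Lambda_t+\Gamma$, and the last assertion follows from Lemma~\ref{lem:Lambda}.

Condition on the schedule and fix $1\le k\le d$. Expand the $k$th moment tensors of $\Phi(Y_t)-\mu$ and $\Phi(X_t)-\mu$ over partitions of $[k]$, and apply Theorem~\ref{thm:cum}.

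A partition without singletons has at most $\fl{k/2}$ blocks. Exchanging its cumulant factors one at a time, we see that its contributions to the two tensors differ by at most $C\Lambda_tn^{\fl{k/2}-1}$ in norm. A partition with $r\ge1$ singletons has at most $\fl{(k-r)/2}$ other blocks. It contributes at most $C\Theta_t^rn^{\fl{(k-r)/2}}$ for $Y_t$, and at most $C\Gamma n^{k-1}$ for $X_t$.

Pair with $a_k$, sum over $k$ and average over the schedule. This gives the stated bound for $|\E f_a(Y_t)-\E f_a(X_t)|$. Finally $|f_a|\le C\|a\|_\infty n^d$, so~\eqref{eq:mix} gives $|\E f_a(X_t)-\E f_a(X)|\le C\|a\|_\infty$.
\end{proof}

The second lemma is the usual coupling argument for forgetting the start, as in~\cite{DOR16}.

\begin{lemma}\label{lem:forget}
Let $Y,Y'$ be asynchronous runs with the same schedule and maximally coupled draws. Let $D\ge n$, $\varrho=\sup_{j,s}\Pr[\tau_{j,s}\ge D]$ and $c=\log\frac2{1+\alpha}$. Then
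\[
p(s):=\max_j\Pr[Y_{j,s}\ne Y'_{j,s}]\le e^{-cs/D}+\frac{\varrho}{1-\alpha}.
\]
\end{lemma}
\begin{proof}
This is trivial for $s\le0$. The site and the delays at step $s$ are independent of the past, so
\[
p(s)\le\Big(1-\frac1n\Big)p(s-1)+\frac\alpha n\Big(\max_{1\le k\le D}p(s-k)+\varrho\Big).
\]
The claim follows by induction, because $e^{c/D}\le1+(e^c-1)/n$ implies $(1-\frac1n)e^{c/D}+\frac\alpha ne^c\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The model is smooth by Lemma~\ref{lem:smooth}. With a uniform start, the law of $Y_t$ given the schedule is invariant under $x\mapsto-x$. Hence $\Theta_t=0$, and (a) follows from Lemmas~\ref{lem:mom} and~\ref{lem:Lambda}.

For (b), condition on $Y_0$, and let $Y'$ start uniformly. Then $\Theta_t\le2\E[d_H(Y_t,Y'_t)|\G_t]$, so $\E\Theta_t^r\le(2n)^rp(t)$. The last sum in Lemma~\ref{lem:mom} is at most $Cn^dp(t)$, and Lemma~\ref{lem:forget} applies.
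\end{proof}

The same estimate shows that asynchronicity barely changes the variance.

\begin{theorem}[Variance of Degree-$d$ Polynomials]\label{thm:var}
In the setting of Theorem~\ref{thm:main}(a), for $t\ge t_{2d}$,
\[
|\Var f_a(Y_t)-\Var f_a(X)|\le C(d,\alpha)\|a\|_\infty^2\,\tau\,n^{d-1}.
\]
\end{theorem}
\begin{proof}
The function $f_a^2$ is a centered polynomial of degree $2d$ with coefficients at most $(d+1)\|a\|_\infty^2$. So Theorem~\ref{thm:main} bounds the difference of the second moments. Since $\Theta_t=0$, the expansion in Lemma~\ref{lem:mom} gives $|\E f_a(Y_t)|\le C\|a\|_\infty n^{\fl{d/2}}$. Taking zero delays and $t\to\infty$ gives the same bound for $|\E f_a(X)|$. By Theorem~\ref{thm:main}, the squared means then differ by at most $C\|a\|_\infty^2\tau n^{2\fl{d/2}-1}$.
\end{proof}

\subsection{External Fields and General Graphical Models}

Without spin-flip symmetry, stale reads can shift the mean of each variable by order $\tau/n$. Partitions with singletons then determine the bias.

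\begin{theorem}[Bias of Centered Polynomials]\label{thm:general}
Let $\pi$ be $(d,L)$-smooth with Dobrushin parameter $\alpha<1$, and let $f_a$ be a centered polynomial of degree $d\ge1$. For every start and every $t\ge\frac{(d+1)n}{1-\alpha}\log n$,
\[
|\E f_a(Y_t)-\E f_a(X)|\le C(d,\alpha,L)\,\|a\|_\infty\cdot
\begin{cases}\tau\,(n+\tau^2)^{(d-1)/2}&\text{if $d$ is odd},\\ \tau^2(n+\tau^2)^{d/2-1}&\text{if $d$ is even}.\end{cases}
\]
\end{theorem}
\begin{proof}
Condition on $Y_0$. Lemmas~\ref{lem:mom} and~\ref{lem:Lambda} bound the bias by $C\|a\|_\infty\sum_{r=1}^d\tau^rn^{\fl{(d-r)/2}}$. Since $\tau\ge1$, a term with $d-r$ odd is at most the next term. The terms with $d-r$ even all occur in the binomial expansion of the stated bound.
\end{proof}

\begin{remark}[Dependent Delays]\label{rem:dep}
Theorem~\ref{thm:cum} holds for every schedule, and Theorems~\ref{thm:main}(a), \ref{thm:var} and~\ref{thm:general} use the law of the delays only through Lemma~\ref{lem:Lambda}. Keep the schedule independent of $Y_0$ and of the randomness in the draws. Keep $i_s$ uniform and independent of $\G_{s-1}$ and of the delays at step $s$.

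If the delays are independent of the sites but arbitrarily correlated over time, we still have $\E\eps_s\le\tau/n$, and so $\E\Lambda_t\le C\tau$. Theorems~\ref{thm:main}(a) and~\ref{thm:var} then hold unchanged.

The delays may also depend on the whole earlier schedule, subject to $\E[\tau_{j,s}|\G_{s-1}]\le\tau$. The last writes to different sites have different ages, so Markov's inequality gives $\E[\eps_s|\G_{s-1}]\le\frac1n\sum_{k\le n}\tau/k$, as in~\cite[Lemma~2]{DDJ18}. All three theorems then hold with $\tau(1+\log n)$ in place of $\tau$.
\end{remark}

\section{Lower Bounds}

In this section $\alpha\in(0,1)$ is fixed, $\tau$ is an integer, and the start is uniform. A \emph{pair} is a component of two sites with no field and with coupling $\operatorname{artanh}\alpha$. A write to a site of a pair copies the value read from the other site and multiplies it by an independent sign of mean $\alpha$. For a pair $e=\{i,j\}$ put $x_e=x_ix_j$. Let $P_m$ be the $m$th elementary symmetric polynomial in the $x_e$, with $P_0=1$. It has degree $2m$ and coefficients in $\{0,1\}$.

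\begin{theorem}[Theorem~\ref{thm:main} Is Sharp]\label{thm:low1}
Let $n\ge d\ge2$, $m=\fl{d/2}$ and $1\le\tau\le n$. Take $N=\fl{n/2}$ pairs, and let every delay equal $\tau$. For all $t\ge2n$,
\[
\E P_m(X)-\E P_m(Y_t)\ge\binom Nm\alpha^m(1-\alpha)\frac{\tau}{2n}\ge c\,\tau n^{\fl{d/2}-1}.
\]
\end{theorem}
\begin{proof}
Condition on the schedule, which makes the pairs independent. Within a pair, join every write to the node that it copies. This gives a forest rooted at the two initial values. The correlation $r_e=\E[(Y_t)_e|\G_t]$ is $\alpha^\ell$ if the two final nodes are at distance $\ell$ in this forest, and $0$ if they lie in different trees. In particular $0\le r_e\le\alpha$.

Suppose that the last write to $e$ occurs at a time $s>\tau$, and that the other site of $e$ was written during the preceding $\tau$ steps. Then the two final nodes are not adjacent, so $r_e\le\alpha^2$. This event has probability
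\[
\big(1-(1-2/n)^{t-\tau}\big)\big(1-(1-1/n)^\tau\big)\ge(1-e^{-2})(1-e^{-1})\frac\tau n\ge\frac\tau{2n}.
\]
For any $m$ distinct pairs, $\alpha^m-r_{e_1}\cdots r_{e_m}\ge\alpha^{m-1}(\alpha-r_{e_1})$. Take expectations and sum.
\end{proof}

\begin{theorem}[Theorem~\ref{thm:general} Is Sharp]\label{thm:low2}
Let $d\ge1$, let $n$ be large in terms of $d$ and $\alpha$, and let $1\le\tau\le\sqrt n$. There are a $(d,L(d,\alpha))$-smooth Ising model with Dobrushin parameter $\alpha$, deterministic delays at most $\tau$, and a centered polynomial $f_a$ of degree $d$ with $\|a\|_\infty=1$, such that
\[
\liminf_{t\to\infty}|\E f_a(Y_t)-\E f_a(X)|\ge c\cdot\begin{cases}\tau n^{(d-1)/2}&\text{if $d$ is odd},\\ \tau^2n^{d/2-1}&\text{if $d$ is even}.\end{cases}
\]
\end{theorem}
\begin{proof}
Take $N=\fl{n/5}$ pairs and $N$ paths on three sites, and leave the remaining sites isolated. In each path both couplings equal $\beta$, where $\theta:=\tanh\beta=\alpha/2$. The center has field $2\beta$ and the leaves have none. Dobrushin's condition holds, and Lemma~\ref{lem:smooth} gives smoothness. Reads of centers have delay $\tau$, and all other reads have delay $0$.

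\emph{The mean of a center is biased.} Consider one path, with center $\sigma$ and leaves $\ell,\ell'$. A write at time $k+1$ to a leaf has mean $\theta\sigma_{k-\tau}$. A write to the center has mean $c_0+c_1(\ell_k+\ell'_k)+c_2\ell_k\ell'_k$, where $c_0,c_1,c_2$ depend only on $\alpha$ and
\[
c_2=\tfrac14(\tanh4\beta-2\tanh2\beta)\ne0 .
\]
The last $\tau+1$ states of the path form a finite irreducible aperiodic Markov chain. In its stationary version put
\[
u=\E\sigma_0,\quad p=\E\sigma_0\ell_0,\quad q=\E\ell_0\ell'_0,\quad r_k=\E\sigma_0\ell_k,\quad\delta=1-\E\sigma_0\sigma_\tau .
\]
Stationarity of the means of $\ell$, $\sigma$, $\ell\ell'$ and $\sigma\ell$ gives $\E\ell_0=\theta u$ and
\[
u=c_0+2c_1\theta u+c_2q,\qquad q=\theta r_\tau,\qquad 2p=\theta(1-\delta)+(c_0+c_2)\theta u+c_1(1+q).
\]
The values under $\pi$ satisfy the same equations with $\delta=0$ and $r_\tau=p=\theta$. Let $\dot u,\dot p,\dot q$ be the deviations from those values. Subtracting gives
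\begin{equation}\label{eq:dev}
|\dot q|\le C|\dot u|,\qquad|r_\tau-\theta|\le C|\dot u|,\qquad\delta\le C(|\dot u|+|\dot p|).
\end{equation}

For $0\le k<\tau$ we have $r_{k+1}-r_k=\frac1n(\theta\,\E\sigma_0\sigma_{k-\tau}-r_k)$. A given site is written within $\tau$ steps with probability at most $\tau/n$. So $|\E\sigma_0\sigma_{k-\tau}-1|$ and $|r_k-p|$ are at most $2\tau/n$, and
\[
|r_\tau-p|\le\frac\tau n\Big(|\dot p|+\frac{4\tau}n\Big).
\]
Since $|\dot p|\le|r_\tau-p|+|r_\tau-\theta|$ and $\tau\le n/2$, we obtain $|\dot p|\le C(|\dot u|+\tau^2/n^2)$. By~\eqref{eq:dev}, $\delta\le C(|\dot u|+\tau^2/n^2)$.

On the other hand, the center is written within $\tau$ steps with probability at least $\tau/(2n)$. The last such write takes each value with conditional probability at least $(1-\tanh4\beta)/2$. Hence $\delta\ge c\tau/n$. For $\tau\le\sqrt n$ and large $n$, we conclude that $|\dot u|\ge c\tau/n$.

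\emph{The polynomial.} Let $G_1$ and $G_2$ be the first two elementary symmetric polynomials in the variables $x_i-\E X_i$, where $i$ ranges over the centers. Both have mean zero under $\pi$, and $|\E G_1(Y_t)|\to N|\dot u|\ge c\tau$. Put $b_i=\E[Y_{i,t}|\G_t]-\E X_i$. The components are independent given the schedule, and $\sum b_i^2\le2\sum|b_i|\le2\Theta_t$. So for large $t$, by Lemma~\ref{lem:mom},
\[
2\,\E G_2(Y_t)=\E\Big(\sum_ib_i\Big)^2-\E\sum_ib_i^2\ge c\tau^2-C\tau .
\]
Let $h=1$ for odd $d$ and $h=2$ for even $d$. Put $m=(d-h)/2$ and $f_a=G_hP_m$. Then $\E f_a(X)=0$. The pairs have no delays, so $r_e=\alpha$ as soon as $e$ has been written. Therefore
\[
\E f_a(Y_t)=\binom Nm\alpha^m\,\E G_h(Y_t)+o(1)\qquad(t\to\infty).
\]
This proves the theorem for odd $d$, and for even $d$ when $\tau$ exceeds a constant. For even $d$ and bounded $\tau$, use Theorem~\ref{thm:low1}.
\end{proof}

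Our last example shows that the gain over~\cite{DDJ18} must use the independence of delays and values. The two samplers in it stay within expected Hamming distance $O(1)$, yet the quadratic bias is $\Omega(\sqrt n)$.

\begin{theorem}[Delays That Depend on the Configuration]\label{thm:low3}
Take $n/2$ pairs, with $n$ large and even, and let $f(x)=\sum_{i\ne j}x_ix_j$. There is a rule that chooses delays in $\{0,1\}$ from the last two configurations and gives $\lim_{t\to\infty}\E f(Y_t)-\E f(X)\ge c\sqrt n$.
\end{theorem}
\begin{proof}
Let $M_s=\sum_iY_{i,s}$, so that $f(Y_s)=M_s^2-n$. At step $s+1$, set all delays to $1$ if $M_s(M_{s-1}-M_s)>0$, and to $0$ otherwise. The chain $(Y_{s-1},Y_s)$ is irreducible and aperiodic, and we work in its stationary law. Let $\tilde Y$ be the vector that is read, $\tilde M$ its sum, and $i'$ the partner of $i$. Note that $d_H(Y,\tilde Y)\le1$.

Stationarity of the mean of $\sum_iY_iY_{i'}$ gives $\E\sum_iY_iY_{i'}=\alpha\E\sum_iY_i\tilde Y_i=\alpha n+O(1)$. Stationarity of the mean of $M^2$ gives
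\[
\E[M(\alpha\tilde M-M)]+n-\alpha\,\E\sum_iY_i\tilde Y_{i'}=0 .
\]
Under $\pi$ the mean of $M^2$ is $(1+\alpha)n$. The bias is therefore
\[
\frac\alpha{1-\alpha}\,\E[M(\tilde M-M)]+O(1)=\frac\alpha{1-\alpha}\,\E\big(M_s(M_{s-1}-M_s)\big)^++O(1).
\]
Given the past, step $s$ flips a spin of the majority sign with probability at least $(1-\alpha)/4$. So the last expectation is at least $\frac{1-\alpha}2(\E|M|-2)$.

To bound $\E|M|$, couple the draws maximally with those of the sequential run. The expected Hamming distance $h_s$ satisfies $h_{s+1}\le(1-\frac1n)h_s+\frac\alpha n(h_s+1)$, so $h_s\le\alpha/(1-\alpha)$. Hence $\E|M|\ge\E|\sum_iX_i|-O(1)\ge c\sqrt n$, by the central limit theorem.
\end{proof}

\end{document}
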